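# Randomized Lower Bounds for Discrete and Approximate Brouwer Fixed Points on Non-Convex Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parity condition of Chen and Deng guarantees a discrete fixed point on any union of lattice cubes, and divide-and-conquer finds one. We show that this method is nearly optimal for every sufficiently thick domain, even among randomized algorithms.

Fix $d\ge2$. Let the domain consist of grid-aligned blocks of side $n\ge n_0(d)$ with connected face-adjacency graph $G$, and let the boundary values be known. Divide-and-conquer uses $O(n^{d-1}\,\mathrm{td}(G))$ queries, where td is treedepth. We prove that randomization saves at most a factor polylogarithmic in the treewidth of $G$. The loss does not depend on $n$, and is a constant when the treewidth is bounded. The same bounds hold for approximate fixed points of Lipschitz maps with known boundary values of nonzero degree, at sufficiently high accuracy.

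For the discrete problem we also determine the best success probability with $1\le q\le n^{d-1}$ queries. Whatever the shape, it is of order $q^{d/(d-1)}$ divided by the volume of the domain.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Discrete fixed point, Non-convex domain, Randomized query complexity, Treedepth

## 1. INTRODUCTION

A boundary condition that forces a fixed point becomes an algorithm when it passes from a domain to one of its parts. Hirsch, Papadimitriou and Vavasis [10] used the winding number in this way. Chen and Deng [2] found such a condition in every dimension for the direction-preserving functions of Iimura, Murota and Tamura [11]. They showed that the deterministic query complexity on a cube of side $n$ is $\Theta(n^{d-1})$. They also noted that their condition applies to non-convex domains, and proposed it as an algorithmic tool there. We ask how much any algorithm can gain over this tool on a given domain.

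On the cube, Chen and Teng [3] showed that randomization gains only a constant factor in fixed dimension. For general domains, Friedl, Ivanyos, Santha and Verhoeven [6] analyzed divide-and-conquer for Sperner's lemma through the separation game of Llewellyn, Tovey and Trick [12], whose value is essentially the treedepth. Gerbner et al. [8] used separators to obtain deterministic lower bounds for finding the end of a path in a graph. Göös and Rubinstein [9] proved a nearly linear randomized lower bound for one specially built graph of bounded degree.

These results leave open whether randomization gives a polynomial speedup on some domain. For local search it does, as Aldous [1] showed. We prove that for fixed points it does not, on any domain made of blocks whose side exceeds a constant. To our knowledge, no earlier randomized lower bound comes close to divide-and-conquer for arbitrary shapes.

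The difficulty is that one large separator does not account for the cost of the search. A $k\times2^k$ strip has treewidth $k$ but treedepth $\Theta(k^2)$. A hard distribution must make the algorithm pay for a long sequence of separators. The paths that make these stages hard must not pile up, because a direction-preserving function carries only a bounded amount of degree across each lattice face.

Our main tool is a structure lemma. At a small cost in treedepth, it finds a well-linked region together with many deep subgraphs that are *linked to the region but disjoint from it*. We use the region to hide the choice of a subgraph, and recurse in that subgraph. A second tool is a simulation showing that refining the blocks multiplies the cost by $\Omega(n^{d-1})$, with no logarithmic loss.

Several ingredients are borrowed. Hiding in a well-linked region combines Chuzhoy's routing theorem [4] with the butterfly and path-splicing ideas of [9]. Brambles of subgraphs of large treedepth were used by Czerwiński, Nadara and Pilipczuk [5]. Our refinement is in the spirit of the recursive random paths of [3], and its analysis uses a sampling device familiar from composition theorems such as [7]. Encoding paths as Brouwer functions goes back to [10].

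Section 2 states the results and Section 3 gives the algorithms. Section 4 analyzes a game on graphs, which Section 5 transfers to the discrete problem. Section 6 treats Lipschitz maps, and Section 7 concludes.

## 2. DEFINITIONS

Throughout, $d\ge2$ is fixed and $\Delta=2d$. Constants may depend on $d$ unless called absolute. Logarithms are binary, and $[m]=\{0,\dots,m-1\}$. We identify vertex sets with the subgraphs they induce.

**Definition 1.** A *shape* is a finite nonempty set $V\subset\mathbb Z^d$ whose nearest-neighbor graph $G$ is connected. Put $\Omega=\bigcup_{v\in V}(v+[0,1]^d)$ and $D_n=n\Omega\cap\mathbb Z^d$. Thus $D_n$ has one *block* of side $n$ for each vertex of $G$. We write $G_m$ for the graph of the refined shape $mV+[m]^d$.

**Definition 2.** A function $f:D_n\to\{0,\pm e^1,\dots,\pm e^d\}$ is *direction-preserving* if no two points at $\ell_\infty$-distance 1 have opposite nonzero values.

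Chen and Deng call certain unit $(d-1)$-cubes *bad*. Badness depends only on the values of $f$ on the cube, and a cube on which $f$ is constant is not bad. Call a set of unit $d$-cubes *odd* if its boundary contains an odd number of bad cubes. Parity is additive under partitions. We need two facts from [2].

- **(F1)** A direction-preserving function has a zero on every odd set [2, Lemma 3].
- **(F2)** Let $f$ be direction-preserving on a box, with $x+f(x)$ always in the box. Then $f$ has a direction-preserving extension to one more layer, without new zeros, for which the enlarged box is odd [2, Lemma 5].

**Definition 3.** In the problem $\mathbf{DZP}(G,n)$ we have oracle access to a direction-preserving $f$ for which $D_n$ is odd. Its boundary values are given. The task is to query a zero of $f$.

Let $Q(G,n)$ be the deterministic query complexity, and $R(G,n)$ the least worst-case expected number of queries of a randomized algorithm. Let $\sigma(G,n,q)$ be the best success probability that can be guaranteed with $q$ queries.

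The recursive algorithm of [2] likewise receives its boundary data as input. Since zeros can be checked, allowing error $1/3$ changes $R$ by only a constant factor.

**Definition 4.** The *treedepth* of the empty graph is 0. If $H$ is connected, then $\mathrm{td}(H)=1+\min_v\mathrm{td}(H-v)$. Otherwise $\mathrm{td}(H)$ is the maximum over the components.

Treedepth is monotone under subgraphs, and $\mathrm{td}(H-X)\ge\mathrm{td}(H)-|X|$. The treewidth satisfies $\mathrm{tw}(G)<\mathrm{td}(G)\le(\mathrm{tw}(G)+1)\log(2|V|)$.

**THEOREM 1.** *There are an absolute constant $\kappa$ and constants $c,C,n_0>0$ such that, for every shape and every $n\ge n_0$,*
$$\frac{c\,n^{d-1}\,\mathrm{td}(G)}{\log^{\kappa}(\mathrm{tw}(G)+2)}\ \le\ R(G,n)\ \le\ Q(G,n)\ \le\ C\,n^{d-1}\,\mathrm{td}(G).$$

In particular, $Q=O(R\log^\kappa(R+2))$ uniformly over these domains. A connected graph of maximum degree $\Delta$ has at most $\Delta^{\mathrm{td}}$ vertices. So for shapes of bounded treewidth, both complexities are $\Theta(n^{d-1}\log(2|V|))$.

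**THEOREM 2.** *For every shape, every $n\ge n_0$ and every integer $1\le q\le n^{d-1}$,*
$$\sigma(G,n,q)=\Theta\!\left(\frac{q^{d/(d-1)}}{|V|\,n^d}\right),$$
*with constants depending only on $d$.*

## 3. ALGORITHMS FOR DZP

The algorithms are routine consequences of [2]; compare [6]. The bisection of [2] finds a zero in an odd box with sides at most $r$ using $O(r^{d-1})$ queries.

For Theorem 1, maintain a connected odd set $H$ of blocks with known boundary values, starting from $G$. Choose $v$ with $\mathrm{td}(H-v)<\mathrm{td}(H)$ and query the boundary of its block. If that block is odd, bisect it. Otherwise continue with an odd component of $H-v$. There are at most $\mathrm{td}(G)$ rounds, each using $O(n^{d-1})$ queries.

For Theorem 2, put $r=\lfloor c\,q^{1/(d-1)}\rfloor$ with $c$ small. If $r=0$, then $q$ is bounded and querying a random point suffices. Otherwise split the domain into at most $|V|(2n/r)^d$ boxes with sides at most $r$. At least one is odd. Choose a random box, query its boundary, and bisect it if it is odd.

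## 4. A LOWER BOUND FOR A GAME ON GRAPHS

### 4.1 Flows and Brambles

**Definition 5.** A *$b$-flow from $s$ to $t$* is an antisymmetric integer function on directed edges, bounded by $b$ in absolute value, whose net outflow at each vertex $v$ is $1_{v=s}-1_{v=t}$.

In the *flow game*, the source $s$ is known, and a flow with its sink $t$ is drawn from a known distribution. A query to $v$ reveals the flow on the edges at $v$. The *cost* of the distribution is the least expected number of queries up to and including the first query to $t$. Randomizing the searcher does not reduce this cost.

**THEOREM 3.** *There are absolute constants $b,\kappa$ such that every connected graph $G$ of maximum degree at most $\Delta$, with any source $s$, has a distribution of $b$-flows of cost $\Omega(\mathrm{td}(G)/\log^\kappa(\mathrm{tw}(G)+2))$.*

**Definition 6.** A set $T$ is *well-linked* in a graph if every bipartition $(Y,Y')$ of the vertices is crossed by at least $\min(|T\cap Y|,|T\cap Y'|)$ edges. A *bramble* is here a family of connected sets, any two of which share a vertex. Its *order* is the least size of a set meeting every member.

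Well-linkedness is preserved by shrinking $T$ or enlarging the graph. A bramble in $H$ has order at most $\mathrm{tw}(H)+1$ [13]. The next lemma is standard.

**LEMMA 1.** *Given a bramble of order at least $k\ge1$ in $H$, discard members until its order is $k$. Let $W$ be a set of $k$ vertices meeting every remaining member. For $|X|<k$, the remaining members that avoid $X$ lie in one component $\beta(X)$ of $H-X$, and $|W\cap\beta(X)|\ge k-|X|$. Moreover, $W$ is well-linked.*

PROOF. Members avoiding $X$ exist and intersect pairwise, so they lie in one component. The set $X\cup(W\cap\beta(X))$ meets every member, which gives the inequality.

If a bipartition is crossed by $e<k$ edges, let $X$ consist of one end of each. Then $\beta(X)$ lies on one side, so the other side has at most $e$ vertices of $W$. □

### 4.2 Hiding the Sink in a Well-Linked Set

The following is a version of a bound in [9]. We prove it in the form we need.

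**LEMMA 2.** *Let $j$ be large and $L=2^j$. There is a graph $\Gamma$ of maximum degree 3 with $4Lj^3$ vertices, and a distribution of simple paths from a fixed source, whose cost as flows is $\Omega(L/j)$.*

PROOF. The wrapped butterfly has nodes $(i,x)\in\mathbb Z_j\times\{0,1\}^j$. It joins $(i,x)$ to $(i+1,y)$ when $x$ and $y$ agree outside bit $i$. The *packet* $(x,y)$ is the route from $(0,x)$ to $(0,y)$ that corrects the bits in order. Take a uniformly random ordering $x_1,\dots,x_L$ of $\{0,1\}^j$ with $x_1=0$. Its packets are the pairs $(x_r,x_{r+1})$.

Call the ordering *light* if every node lies on at most $j$ of its packets. A node with $i=0$ lies on at most two. Any other node lies on $L$ possible packets, and $j$ given packets all occur with probability at most $(L-1-j)!/(L-1)!\le(2/L)^j$. So the ordering fails to be light with probability at most $jL\,2^j/j!=o(1)$.

Let a *node query* return all packets through a node. Fix a deterministic algorithm making $q=\lfloor L/(100j)\rfloor$ node queries. Choose two distinct packets at random and delete them. This splits the ordering into nonempty segments $ABC$. Say that $(A,B,C)$ *wins* if the algorithm, run on the full ordering $ABC$, queries $(0,x_L)$ but no node of the two chosen packets.

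The triples $(A,B,C)$ and $(A,C,B)$ are equally likely, and they cannot both win. If they did, both runs would see only packets inside the segments, so the runs would coincide. The first run queries the last node of $C$, which lies on a chosen packet of $(A,C,B)$. Hence the winning probability is at most $1/2$.

A run on a light ordering meets at most $qj$ packets. So the probability that the ordering is light and $(0,x_L)$ is queried is at most $1/2+2qj/(L-1)$. Conditioned on lightness, the success probability is at most $0.6$. Thus $\Omega(L/j)$ node queries are needed in expectation.

Now replace each node by $j$ slots, and join all slots of adjacent nodes. For a light ordering, concatenate the packets. Assign the visits at each node to its slots in lexicographic order of their packets; a node with $i=0$ has a single visit. This gives a simple path.

Finally, replace each slot by a path of $4j$ vertices, each carrying one of the slot's edges. This is $\Gamma$, and our path lifts to a simple path in it. A query to $\Gamma$ is answered by node queries at its own node and the four neighboring nodes. □

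We use the grouping theorem from the published versions of [4].

**THEOREM 4 (Chuzhoy).** *There are absolute constants $p,b_0$ with the following property. Every well-linked set $T$ with $|T|\ge2$ can be partitioned into groups of size $O(\log^p|T|)$, so that any matching on $T$ using at most one vertex of each group can be routed by paths that use each edge at most $b_0$ times.*

Put $b=4b_0+2$ and $\kappa=p+5$.

**LEMMA 3.** *Let $Z$ be connected with maximum degree at most $\Delta$, let $s\in Z$, and let $T\neq\emptyset$ be well-linked in $Z$. There is a distribution of $(b-1)$-flows in $Z$ from $s$ to vertices of $T$ with cost $\Omega(|T|/\log^{\kappa-1}(|T|+1))$.*

PROOF. For bounded $|T|$ a fixed path suffices. Otherwise choose one representative of each group in Theorem 4. Identify the vertices of the largest possible graph $\Gamma$ from Lemma 2 with distinct representatives. Its cost is $\Omega(|T|/\log^{p+4}|T|)$.

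Split the edges of $\Gamma$ into four matchings and route each in $Z$. A simple path in $\Gamma$ becomes a $4b_0$-flow. Add a fixed path from $s$ to its source.

At most $4b_0\Delta$ routes contain a given vertex of $Z$. Querying both ends of the corresponding edges of $\Gamma$ answers a query to that vertex. If the vertex is the sink, these queries include the sink. □

### 4.3 The Structure Lemma

Let $H$ be connected with maximum degree at most $\Delta$, and let $h=\mathrm{td}(H)$. Let $J$ be the least power of two with $J\ge120\Delta$, and put
$$a(k)=(\log J)\,k\log(2k).$$

**Definition 7.** The *scale* of $H$ is the largest power of two $k$ such that $H$ has a bramble of order at least $k$ whose members all have treedepth at least $h-a(k)$. We put $\theta=h-a(2k)$.

The bramble $\{H\}$ shows that the scale exists. Also $k\le\mathrm{tw}(H)+1$. By maximality,

$(\ast)$ every bramble whose members have treedepth at least $\theta$ has order less than $2k$.

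**LEMMA 4.** *Suppose $\theta\ge1$. Every connected set $Y$ with $\mathrm{td}(Y)\ge\theta+2kj$ contains $2^j$ disjoint connected sets of treedepth at least $\mathrm{td}(Y)-2kj$.*

PROOF. For $j=1$, consider the connected subsets of $Y$ with treedepth at least $\mathrm{td}(Y)-2k$. No set of fewer than $2k$ vertices meets them all. By $(\ast)$ they do not form a bramble, so two are disjoint. Now iterate. □

**LEMMA 5.** *There are constants $\gamma,k_0>0$ with the following property. If $\theta\ge1$ and $k\ge k_0$, then for every $s\in H$ there are*

1. *a connected set $Z\ni s$ and a set $T$, well-linked in $Z$, with $\gamma k\le|T|\le k$;*
2. *connected sets $P_t$ $(t\in T)$ of treedepth at least $\theta$, disjoint from each other and from $Z$;*
3. *pairwise vertex-disjoint paths $\rho_t$ from $t$ to $P_t$.*

PROOF. Put $\delta=1/(1200\Delta)$ and $\eta=\delta^2/(30J)$. Apply Lemma 1 to the bramble defining the scale, obtaining $W$ and $\beta$.

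*Step 1: many deep sets attached to the bramble.* Call a connected set *deep* if its treedepth is at least $\theta+2k\log J$. We have
$$a(2k)-a(k)=(\log J)\,k(\log k+3)\ge2k\log k+2k\log J.$$
So by Lemma 4, each member of the bramble contains $k$ disjoint deep sets.

Take a family of disjoint deep sets of maximum cardinality, and mark one vertex in each. Every bramble member meets at least $k$ sets of this family. Otherwise we could replace the sets it meets by $k$ deep sets inside it.

For $|X|<k$, it follows that $\beta(X)$ contains a whole set of the family, as well as a vertex of $W$. By Menger's theorem, there are $k$ disjoint paths from $W$ to marked vertices.

In each of the $k$ deep sets reached, use Lemma 4 to choose $J$ disjoint connected sets of treedepth at least $\theta$. Call these $Jk$ sets *pieces*. Choose a *root* in each and give it weight $1/J$. Write $\mu(Y)$ for the weight of the roots in $Y$, so that $\mu(H)=k$.

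For $|X|<k$, at most $|X|$ vertices of $W$ lie outside $\beta(X)$. Also, $X$ meets at most $|X|$ of the paths and at most $|X|$ of the deep sets. Hence
$$\mu(\beta(X))\ge k-3|X|.\tag{1}$$

This gives a linking rule.

**(L)** *Let $1\le\ell\le k$. Suppose $Z_0$ contains a bramble of order at least $\ell$ whose members have weight at least $3\ell$. Given pieces of total weight at least $3\ell$, there are $\ell$ disjoint paths from a set well-linked in $Z_0$ to roots of these pieces.*

To prove (L), apply Lemma 1 inside $Z_0$ to obtain a set $W'$ of size $\ell$. Let $|X|<\ell$. Some remaining member avoids $X$. By (1) it meets $\beta(X)$, so it lies in $\beta(X)$, and it contains a vertex of $W'$. By (1), $\beta(X)$ also contains one of the given roots. Menger's theorem now applies.

*Step 2: a region containing the source.* The connected sets of weight greater than $k/2$ and treedepth at least $\theta$ form a bramble. By $(\ast)$, some $X_0$ with $|X_0|<2k$ meets them all. A component of $H-X_0$ of weight greater than $k/2$ would contain more than $2k$ roots, hence a whole piece, and so would belong to this bramble. Thus every component has weight at most $k/2$.

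Regard these components and the single vertices of $X_0$ as parts. Start with the part containing $s$, and add adjacent parts until the weight reaches $k/4$. We obtain a connected set $Y\ni s$ with $k/4\le\mu(Y)\le3k/4$.

A piece meeting both $Y$ and its complement meets $X_0$. So the pieces disjoint from $Y$ have total weight at least $k/4-2k/J\ge k/8$.

*Step 3: looking for a bramble in the region.* Put $\ell=\lfloor\eta^2k\rfloor$. We delete vertices from $Y$ as follows. While the remainder has a component $C$ of weight greater than $\eta k$, consider the bramble of connected subsets of $C$ with weight greater than $\mu(C)/2$.

If its order is at least $\ell$, apply (L) with $Z_0=Y$ and the pieces disjoint from $Y$. This proves the lemma with $Z=Y$.

Otherwise delete fewer than $\ell$ vertices meeting all its members. Each resulting component has at most half the weight of $C$. So there are at most $1+\log(1/\eta)\le1/\eta$ generations of processed components, with at most $1/\eta$ components in each. We may therefore assume that the process ends after deleting a set $X_1$ with $|X_1|\le\eta^{-2}\ell\le k$.

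*Step 4: setting pieces aside.* Call the components of $Y-(X_0\cup X_1)$ *cells*. Each has weight at most $\eta k$, and together they weigh at least $k/4-3k/J\ge k/5$.

All neighbors of a cell lie in $X_0\cup X_1$. So if $e(C)$ counts the edges leaving $C$, then $\sum_Ce(C)\le3\Delta k$. The cells with $e(C)\le30\Delta\mu(C)$ therefore weigh at least $k/10$. Choose a union $S$ of such cells with $\delta k\le\mu(S)\le2\delta k$. At most $60\Delta\delta k=k/20$ edges leave $S$.

Let $X_2$ be the set of neighbors of $S$ outside $S$, so $|X_2|\le k/20$. Put $Z_0=\beta(X_2)$. By (1), $\mu(Z_0)\ge0.85k$. The cells of $S$ are components of $H-X_2$ of smaller weight, so $Z_0\cap S=\emptyset$.

For $|X|\le k/20$, the set $\beta(X_2\cup X)$ has weight at least $0.7k$ and lies in $Z_0$. Hence the connected subsets of $Z_0$ of weight greater than $k/2$ form a bramble of order greater than $k/20$.

The pieces contained in $S$ weigh at least $\delta k-|X_2|/J\ge\delta k/2$, and each lies in one cell. By (L), there are $\lfloor\delta k/6\rfloor$ disjoint paths from a set well-linked in $Z_0$ to roots of such pieces.

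*Step 5: reconnecting the source.* These paths start outside $S$, and each visit to a cell of $S$ uses its own edge leaving $S$. So at most $\delta k/20$ of the paths visit more than $1/\delta$ cells of $S$. Discard those paths and their pieces. For large $k$, at least $\delta k/10$ remain.

Take a shortest path from $s$ to the union of the remaining pieces. It meets just one of them, say $P$. Let $\rho$ be the path from $Z_0$ to the root of $P$. Let $Z$ be the union of $Z_0$, $\rho$, $P$ and the shortest path. It is connected and contains $s$.

Any remaining piece that meets $Z$ lies in a cell of $S$ visited by $\rho$. These cells contain at most $J\eta k/\delta=\delta k/30$ roots. So at least $\delta k/15$ remaining pieces avoid $Z$. Take these pieces and their paths, and let $T$ consist of the starting vertices. □

### 4.4 Proof of Theorem 3

Put $w=\log(\mathrm{tw}(G)+2)$. We show by induction on $|H|$ that every connected $H\subseteq G$, with any source $s$, has a distribution of $b$-flows of cost at least $c\,\mathrm{td}(H)/w^\kappa$. Let $k$ and $\theta$ be as in Definition 7. Since $a(2k)=O(kw)$, it suffices to obtain cost
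$$\Omega(k/w^{\kappa-1})+c\max(\theta,0)/w^\kappa,\tag{2}$$
with an implied constant independent of $c$. We then choose $c$ small.

*Case 1: $\theta\le0$.* Apply Lemma 3 to $H$ and the well-linked set of size $k$ given by Lemma 1.

*Case 2: $\theta\ge1$ and $k\ge k_0$.* Apply Lemma 5, and stop each $\rho_t$ at its first vertex in $P_t$. Draw an *outer* flow in $Z$ from Lemma 3, and let $t$ be its sink. Send one unit along $\rho_t$. From the end of $\rho_t$, draw an *inner* flow in $P_t$ by induction.

Edges inside $P_t$ carry only the inner flow. All other edges carry at most $(b-1)+1$ units. So the sum is a $b$-flow.

Fix a searcher, and let $\tau$ be the time of its first query in $\rho_t\cup P_t$. We can simulate it in the outer game. For its query $v$, query $v$ itself if $v\in Z$, and also the at most two vertices $t'\in T$ with $v\in\rho_{t'}\cup P_{t'}$. Either we find $t$, or the outer flow alone gives the correct answer. Hence $3\,\mathbb E\tau$ is at least the outer cost. Taking $k_0$ large enough, the expected number of queries outside $P_t$ is at least $\mathbb E\tau-1=\Omega(k/w^{\kappa-1})$.

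Now condition on the outer flow. All answers outside $P_t$ are then fixed, so the queries inside $P_t$ form a strategy for the inner game. Their expected number is at least $c\theta/w^\kappa$. Adding the two counts gives (2).

*Case 3: $\theta\ge1$ and $k<k_0$.* Lemma 4 gives two disjoint connected sets of treedepth at least $\theta$. Choose one uniformly, send one unit to it along a shortest path, and continue by induction. With probability at least $1/2$, the first query lies outside the chosen set. The queries inside it are counted as in Case 2. Since $k$ is bounded, (2) follows. □

## 5. LOWER BOUNDS FOR DZP

### 5.1 Refining the Shape

**Definition 8.** A *line system* is a directed graph in which each vertex has one incoming and one outgoing arc, with loops allowed. Exactly one arc enters from outside, at a known vertex. Exactly one arc exits to the outside, and its tail is the *sink*. A query returns both arcs at a vertex. Cost is defined as in the flow game.

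The *blow-up* of a line system $\mathcal L$ on $U$ is a random line system on $U\times[m]$. Give the entering arc label 0, and every other arc an independent uniform label in $[m]$. An arc $u\to u'$ with label $i$ becomes the *old* arc $(u,i)\to(u',i)$, and the two outside arcs are treated likewise. Within each *fiber* $\{u\}\times[m]$, join the $m-1$ unused tails to the $m-1$ unused heads by an independent uniform bijection. These are the *new* arcs.

**LEMMA 6.** *Queries to the blow-up can be simulated exactly by queries to $\mathcal L$. The simulator uses independent coins that show heads with probability $\min(1,4/m)$. To answer $N$ queries, it makes at most $16N/m$ queries plus one for each head among the first $2N$ coins. A query to the sink of the blow-up is answered only after the sink of $\mathcal L$ has been queried. Consequently, blowing up multiplies the cost by at least $m/24$.*

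PROOF. Split each query into a successor request and a predecessor request. Let answers also say whether an arc is old or new. When a fiber has received $m/8$ or more requests, reveal all arcs at its vertices and call it *complete*.

Condition on $\mathcal L$ and the known arcs. Consider an old arc $u\to u'$ that is still unknown. Its label can be any $i$ such that no known arc leaves $(u,i)$ or enters $(u',i)$; for the exit arc only the first condition applies. Every such choice of labels gives the known new arcs the same probability. So the unknown labels are independent and uniform on their allowed sets.

In particular, the conditional law of the arcs at fiber $u$ can be computed from the known arcs and one query to $u$. Completing a fiber thus costs one query, and $2N$ requests cause at most $16N/m$ completions.

The fibers at the ends of an unknown old arc are incomplete. Each has fewer than $m/8$ known new arcs, so any one label has probability at most $2/m$.

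Assume $m>4$, since otherwise every coin is heads and we can always use the true law. Consider a successor request at $(u,i)$ whose answer is unknown. Let $F$ be the set of vertices in the fiber with no known incoming arc, and fix $z\in F$. With probability at least $1-4/m$, no old arc leaves $(u,i)$ and none enters $z$. Given this, the successor is uniform on a subset of $F$ containing $z$. Therefore
$$\Pr[\text{the answer is a new arc to }z]\ge\frac{1-4/m}{|F|}.\tag{3}$$

Toss a coin. On tails, answer with a new arc to a uniform element of $F$, without querying $\mathcal L$. On heads, query $u$ and sample from the normalized remainder of the true law, which is nonnegative by (3). Predecessor requests are symmetric.

The exit arc is produced only after a query to its tail. The expected number of queries to $\mathcal L$ is at most $(16/m+8/m)\,\mathbb EN$. □

**LEMMA 7.** *There is a constant $b'$ such that, for every shape and every $m\ge1$, a distribution of $b$-flows from $s$ in $G$ yields a distribution of $b'$-flows from $ms$ in $G_m$ whose cost is $\Omega(m^{d-1})$ times as large.*

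PROOF. Replace the flow on each edge by parallel unit arcs. Add an entering arc at $s$ and an exit arc at the sink. Each vertex now has equal in- and out-degree, at most $\Delta b+1$.

Give each vertex $\Delta b+1$ slots. Attach its $j$th incoming and $j$th outgoing arcs to slot $j$, using a fixed local order with the entering arc first. Put loops on unused slots. This is a line system, and a query to it takes at most $\Delta+1$ flow queries.

Blow it up $d-1$ times. The vertices are now triples $(v,j,y)$ with $y\in[m]^{d-1}$. Apart from loops and outside arcs, each arc either changes only one coordinate of $y$, or keeps $y$ and moves $v$ to a neighbor.

Place $(v,j,y)$ at the vertex $mv+(y,0)$ of $G_m$. The two ends of each such arc then differ in a single coordinate $i$. If $i=d$, route the arc straight. If $i<d$, route it $y_i$ steps in direction $e^d$, where $y$ belongs to its tail, then parallel to $e^i$, and then back down.

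Consider a vertex $mv+(y,z)$ of $G_m$. A segment through it parallel to $e^d$ belongs to an arc at some $(v,j,y)$. A segment through it parallel to $e^i$, with $i<d$, belongs to an arc with tail $(v',j,y')$. Here $v'\in\{v,v\pm e^i\}$, and $y'$ is $y$ with coordinate $i$ replaced by $z$.

So $O(1)$ queries to the line system reveal all routes through this vertex, and include the sink if it is placed there. In particular, the sum of the routes is a $b'$-flow for a constant $b'$. Lemma 6 gives the cost. □

### 5.2 From Flows to Functions

**LEMMA 8.** *There is a constant $n_1$ with the following property. Let $n\ge n_1m$, and let $s$ be a vertex of $G_m$ with least first coordinate. Each $b'$-flow from $s$ to $t$ in $G_m$ yields an instance $f$ of $\mathbf{DZP}(G,n)$ whose boundary values do not depend on the flow. Each value $f(x)$ is determined by a query to a fixed vertex $v(x)$, and $f(x)=0$ only if $v(x)=t$.*

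PROOF. Cut every block, in the same way, into a grid of $m^d$ integer boxes with sides at least $n_1$. The boxes correspond to the vertices of $G_m$. Identify each with the unit cube by scaling.

Fix a point $o$ of the unit sphere $S^{d-1}$. For each direction $i$ and each $|j|\le b'$, fix a Lipschitz map $g_{i,j}$ from a unit face normal to $e^i$ into $S^{d-1}$. Let it equal $o$ on the rim of the face and have degree $j$ with respect to the normal $e^i$. Take $g_{i,0}\equiv o$. Orient the sphere so that the inward radial field on the boundary of a cube has degree $-1$.

On the face between boxes $v$ and $v+e^i$, use $g_{i,j}$, where $j$ is the flow from $v$ to $v+e^i$. On the face of $s$ with outward normal $-e^1$, use $g_{1,1}$. Use $o$ on every other boundary face of the domain. The boundary of box $t$ now has degree $-1$, and that of every other box has degree 0.

By Hopf's degree theorem and smoothing, each boundary map of degree 0 has a Lipschitz extension into $S^{d-1}$. Fix one extension for each pattern of face maps. On box $t$, extend radially into the unit ball. Call the resulting map $\Psi$. There are finitely many patterns, so they share a Lipschitz constant $\Lambda\ge1$ on the unit cube, from $\ell_\infty$ to $\ell_2$.

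Put $f=0$ in the interior of box $t$. Elsewhere let $f(x)$ be the signed unit vector of a coordinate of $\Psi(x)$ of largest absolute value, with ties broken by a fixed rule. Let $v(x)$ be any box containing $x$.

Adjacent lattice points $x,y$ lie in boxes that share a point within distance 1 of both. So $|\Psi(x)-\Psi(y)|_2\le2\Lambda/n_1$. Opposite values would require distance at least $2/\sqrt d$. Hence $f$ is direction-preserving for large $n_1$.

It remains to check that $D_n$ is odd. All its bad boundary cubes lie in the special face of $s$. Take a separate copy $B$ of box $s$, with $g_{1,1}$ on that face and $o$ on the others. It suffices to show that $B$ is odd.

Its boundary map has degree $-1$. So a fixed Lipschitz homotopy, on the shell between $B$ and the concentric box three times as large, joins it to the inward radial field. Round as above, and put zeros inside $B$. For large $n_1$ this function is direction-preserving and never points out of the large box. By (F2), adding one layer gives an odd box. The part outside $B$ has no zero, so it is even by (F1). Thus $B$ is odd. □

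### 5.3 Proofs of Theorems 1 and 2

For Theorem 1, choose a source in $G$ with least first coordinate. Apply Theorem 3, then Lemmas 7 and 8 with $m=\lfloor n/n_1\rfloor$. This gives a distribution of instances on which every algorithm makes the stated number of queries in expectation. □

For Theorem 2, put $\lambda_0=(\Delta+1)\ln\Delta$. Fix an integer $K$ with $8(e^\lambda-1)+16\lambda\le K\lambda$ for $0\le\lambda\le\lambda_0$. Set $n_0=Kn_1$ and
$$m=\min\bigl(\lfloor n/n_1\rfloor,\lceil Kq^{1/(d-1)}\rceil\bigr),\qquad r=\lfloor n/(n_1m)\rfloor.$$
Then $m\ge K$, $q=O(m^{d-1})$, $r\ge1$ and $r=\Omega(n/q^{1/(d-1)})$.

Fix a spanning tree of $G_r$, rooted at a vertex with least first coordinate. Send one unit along the tree to a uniformly random sink. Lemmas 7 and 8 turn this into a flow in $G_{rm}$ and then into an instance of $\mathbf{DZP}(G,n)$.

An algorithm with $q$ queries makes at most $N_0=O(q)$ queries to the last line system. Define $N_{i+1}$ as $\lfloor16N_i/m\rfloor$ plus the number of heads among the first $2N_i$ coins of the next simulator. These numbers depend only on the coins. By Lemma 6, at most $(\Delta+1)N_{d-1}$ queries are made to the original flow. For $\lambda\le\lambda_0$,
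$$\mathbb E[e^{\lambda N_{i+1}}\mid N_i]\le e^{(K\lambda/m)N_i}.$$
Since $K\le m$, we may iterate, obtaining
$$\mathbb E\,e^{\lambda_0N_{d-1}}\le\exp\bigl(\lambda_0(K/m)^{d-1}N_0\bigr)=O(1).$$

A query that misses the sink of a tree flow has at most $\Delta$ possible answers. So once all randomness of the algorithm and simulators is fixed, at most $\Delta^{(\Delta+1)N_{d-1}}=e^{\lambda_0N_{d-1}}$ choices of sink are found. The success probability is therefore $O(1/(r^d|V|))$, as required. □

## 6. APPLICATION TO APPROXIMATE FIXED POINTS

**Definition 9.** In $\mathbf{AFP}(G,M,\varepsilon)$ we have oracle access to $\mathcal F:\Omega\to\mathbb R^d$, where $f(x)=\mathcal F(x)-x$ is $M$-Lipschitz in $\ell_\infty$. The restriction of $f$ to $\partial\Omega$ is given, has no zero, and has nonzero degree. The task is to query a point with $|f(x)|_\infty\le\varepsilon$.

**THEOREM 5.** *If $M/\varepsilon$ exceeds a constant, then for every shape the deterministic and randomized query complexities of $\mathbf{AFP}(G,M,\varepsilon)$ satisfy the bounds of Theorem 1, with $M/\varepsilon$ in place of $n$ and possibly different $c,C$.*

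PROOF. For the upper bound, run the first algorithm of Section 3 on the grid of spacing $1/\lceil M/\varepsilon\rceil$, replacing oddness by nonzero degree. Until a solution is found, each value of $f$ on a queried face is within $\varepsilon/2$ of a known vector of norm greater than $\varepsilon$. So on these faces and on $\partial\Omega$, any two consistent inputs are joined by a straight-line homotopy without zeros. The degrees needed by the algorithm are therefore determined. Degree is additive, and a grid cube of nonzero degree contains a zero, so its corners are solutions.

For the lower bound, put $m=\lfloor M/(4\sqrt d\,\Lambda\varepsilon)\rfloor$. Draw a flow in $G_m$ by Theorem 3 and Lemma 7. Construct $\Psi$ on $\Omega$ as in Lemma 8, using boxes of side $1/m$, and put $f=2\sqrt d\,\varepsilon\Psi$.

If $x,y$ lie in touching boxes, these boxes share a point that lies coordinatewise between $x$ and $y$. Otherwise $|x-y|_\infty\ge1/m$. In both cases $|\Psi(x)-\Psi(y)|_2\le2\Lambda m|x-y|_\infty$, so $f$ is $M$-Lipschitz.

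The boundary values of $f$ are fixed and have degree $\pm1$. Outside the interior of the sink's box, $|f|_\infty\ge2\varepsilon$. One flow query answers each evaluation, and the lower bound follows. □

## 7. CONCLUSION AND REMARKS

In fixed dimension, the parity method of Chen and Deng is within a polylogarithmic factor of the best randomized algorithm on every domain built from sufficiently large blocks. With a budget of at most $n^{d-1}$ queries, applying it to one random box gives the best success probability up to a constant.

We do not know whether the factor $\log^\kappa(\mathrm{tw}(G)+2)$ is necessary. The exponent inherited from Theorem 4 is large, and we have not tried to reduce it. One logarithm arises in Lemma 5, which spends $O(k\log k)$ treedepth to obtain $\Omega(k)$ pieces. The others arise in Lemma 3. Removing both losses would show that randomization gains only a constant factor on every such domain.

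## 8. REFERENCES

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11:403–413, 1983.

[2] X. Chen and X. Deng. On algorithms for discrete and approximate Brouwer fixed points. In *STOC 2005*. Journal version: *J. ACM*, 55(3), 2008. Lemma numbers refer to the conference version.

[3] X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088. Conference version in *FOCS 2007*.

[4] J. Chuzhoy. Routing in undirected graphs with constant congestion. In *STOC 2012*. Journal version: *SIAM J. Comput.*, 45(4), 2016.

[5] W. Czerwiński, W. Nadara, and M. Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. In *ESA 2019*. arXiv:1904.13077.

[6] K. Friedl, G. Ivanyos, M. Santha, and Y. F. Verhoeven. On the black-box complexity of Sperner's lemma. arXiv:quant-ph/0505185.

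[7] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. In *ICALP 2019*.

[8] D. Gerbner, B. Keszegh, D. Pálvölgyi, G. Rote, and G. Wiener. Search for the end of a path in the $d$-dimensional grid and in other graphs. arXiv:1211.3000.

[9] M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. In *FOCS 2018*. arXiv:1805.06387.

[10] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5:379–416, 1989.

[11] T. Iimura, K. Murota, and A. Tamura. Discrete fixed point theorem reconsidered. *J. Math. Econom.*, 41:1030–1036, 2005.

[12] D. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 23:157–178, 1989.

[13] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 58:22–33, 1993.
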